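# APPROXIMATION FROM SIGNS ALONE IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Kesten [5] modified the Robbins–Monro procedure [11] by letting the number of changes of sign decide the length of the next step. We ask how far this idea can be carried when there are $d$ unknowns and nothing but signs can be observed. An observation at $x$ gives the signs of the $d$ components of a vector field at $x$, and the root $\theta$ of the field is wanted. In the procedures below, each coordinate follows its own signs and counts its own changes of sign. For strongly monotone Lipschitz fields, the dimension then enters the number of observations only through its logarithm.

Let $\kappa$ bound the condition number of the field after an unknown rescaling of the coordinates, and let $\omega$ bound the ratios of the weights in that rescaling. The procedures use $\kappa$, bounds for the weights, and a bound for the initial error. With exact signs the results are as follows.

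- If the field is the gradient of a smooth strongly convex function $f$, then $O(\sqrt\kappa\,\log(2\kappa d\omega))$ observations secure the decrease of $f$ guaranteed for one correctly scaled gradient step, up to logarithmic factors and a small additive term (Theorem 1).
- The factor $\sqrt\kappa$ is necessary. For $d\ge\kappa$, no procedure using $o(\sqrt\kappa)$ observations can guarantee, with probability bounded away from zero, to remove more than the fraction $5/d$ of the error. This includes randomized procedures that know the scaling (Theorem 2).
- For such $f$, the error is reduced by the factor $\epsilon$ after $O(\kappa^{3/2}\log^3(2\kappa d\omega)\log(2/\epsilon))$ observations (Theorem 3). A corollary treats noisy signs and assumes no moments of the noise.
- For a strongly monotone Lipschitz field that need not be a gradient, $(2\kappa)^{O(\kappa^2)}\log(2d\omega)\log(2/\epsilon)$ observations suffice (Theorem 4).

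Thus a rule of Kesten's type is optimal, up to logarithms, as a substitute for a gradient step in high dimensions. We do not prove that the dependence on $\kappa$ in Theorems 3 and 4 is optimal among all procedures.

## 2. Statement of the theorems

Let $w_1,\dots,w_d$ be positive weights and put $\|x\|^2=\sum w_ix_i^2$ and $\|y\|_*^2=\sum y_i^2/w_i$. The Euclidean norm is written $|\cdot|$, and $C$ denotes absolute constants. Let $\kappa\ge1$, and let $f$ be a differentiable function on $\mathbb R^d$ such that, for all $x,y$,

$$\frac{\|y-x\|^2}{2\kappa}\ \le\ \Delta(x,y):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ \le\ \frac{\|y-x\|^2}{2}. \tag{1}$$

Let $\theta$ be its minimizer. An *observation* at $x$ with error $Y\in\mathbb R^d$ is a vector $s\in\{-1,1\}^d$ such that $s_i(\partial_if(x)+Y_i)\ge0$ for every $i$. It is *exact* if $Y=0$.

Let $M$ be a power of 2, let $\Lambda$ be a positive integer, and let $\delta$ be a vector with positive components. A *stage* starts at a point $X_0$ and consists of $N=\Lambda M$ steps

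$$X_{n+1,i}=X_{n,i}-b_{n,i}s_{n,i},\qquad b_{n,i}=\delta_i\,2^{\,n/M-t_i(n)}. \tag{2}$$

Here $s_n$ is an observation at $X_n$ with error $Y_n$, and

$$t_i(n)=\#\{j:\ 1\le j\le n,\ s_{j,i}\ne s_{j-1,i}\}.$$

So $t_i$ is Kesten's counter, kept separately for each coordinate. The gain is halved at every change of sign, and otherwise doubles in $M$ steps.

Multiplicative rules of this kind are not new. Rule (2) is the Rprop rule of Riedmiller and Braun [10], without backtracking and with a growth factor close to 1. A related one-dimensional procedure was studied by Plakhov and Cruz [9].

**Theorem 1.** *Let $f$ satisfy* (1), *and put $E=\sum_{n<N}\|Y_n\|_*^2$ and $H=\log_2M+\sqrt\Lambda$. If*

$$M\ge100\sqrt\kappa, \tag{3}$$

$$4^\Lambda\min_i w_i\delta_i^2>f(X_0)-f(\theta)+6\|\delta\|^2+ME, \tag{4}$$

*then*

$$f(X_N)\le f(X_0)-\frac{\|\nabla f(X_0)\|_*^2}{16H^2}+19\|\delta\|^2+3ME. \tag{5}$$

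For comparison, the gradient step $x_i\mapsto x_i-\partial_if(x)/w_i$ is guaranteed to lower $f$ by $\frac12\|\nabla f(x)\|_*^2$. That step needs both the magnitudes of the derivatives and the weights. Condition (4) allows $\delta$ to be made very small at a logarithmic cost in $N$. The theorem holds for every realization of the errors.

**Theorem 2.** *Let $d\ge\kappa$. Consider any procedure, possibly randomized, which takes $n$ exact observations at successively chosen points of $\mathbb R^d$ and then names a point $y$. There is an $f$ satisfying* (1) *with $w_1=\dots=w_d=1$ for which*

$$P\Big\{f(0)-f(y)>\frac5d\,\big(f(0)-f(\theta)\big)\Big\}\le\frac{18(n+1)}{\sqrt\kappa}.$$

One gradient step removes at least the fraction $1/\kappa$ of $f(0)-f(\theta)$. For $d\ge\kappa^2$, it therefore takes order $\sqrt\kappa$ observations to come within logarithmic factors of one gradient step.

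The proof of Theorem 1 rests on four lemmas. Replacing $x_i$ by $\sqrt{w_i}\,x_i$ preserves the signs and the form of (2), so we take all $w_i=1$. We use two standard consequences of (1) (see [8], Section 2.1):

$$\Delta(x,y)\ge\tfrac12|\nabla f(y)-\nabla f(x)|^2,\qquad |\nabla f(x)|^2\ge\frac2\kappa\big(f(x)-f(\theta)\big). \tag{6}$$

For the analysis only, let $s_N$ be an exact observation at $X_N$; this defines $b_N$. Write $f_n=f(X_n)$, $G_n=\nabla f(X_n)$ and $D=f_0-f_N$. For $0\le n<N$ put

$$A_n=\sum_ib_{n,i}|G_{n+1,i}|,\qquad U_n=\sum_{i:\ s_{n+1,i}\ne s_{n,i}}b_{n,i}^2,\qquad J_n=\sum_ib_{n,i}\big(|Y_{n,i}|+|Y_{n+1,i}|\big).$$

Let $A,U,J$ be the sums of these quantities over $n$, and let

$$B=\sum_{n<N}|b_n|^2,\qquad Q=D+4U+4J.$$

The first lemma says that, apart from errors, only the coordinates that change sign can raise $f$.

**Lemma 1.** *For $0\le n<N$,*

$$f_{n+1}-f_n+A_n\le2U_n+2J_n.$$

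*Consequently $Q\ge A+2U+2J\ge0$, and $f_k-f_j\le2U+2J$ whenever $j\le k$.*

**Proof.** Put $h_i=|G_{n+1,i}-G_{n,i}|$. Applying (6) to $\Delta(X_{n+1},X_n)$ gives

$$f_{n+1}-f_n+A_n\le\sum_i\Big[2b_{n,i}(-s_{n,i}G_{n+1,i})_+-\tfrac12h_i^2\Big].$$

If $s_{n+1,i}=s_{n,i}$, the positive part is at most $|Y_{n+1,i}|$. Otherwise we bound it by $h_i+|Y_{n,i}|$ and use $2bh-h^2/2\le2b^2$. The consequences follow by summation. ∎

**Lemma 2.** *For $1\le k\le M$,*

$$\sum_{n=1}^{N-k}\Delta(X_n,X_{n+k})\le2kQ.$$

**Proof.** We have $\Delta(X_n,X_{n+k})=f_{n+k}-f_n+\langle G_n,X_n-X_{n+k}\rangle$. The differences $f_{n+k}-f_n$ telescope in each residue class modulo $k$. By Lemma 1 their sum is at most $k(2U+2J)$.

A gain at most doubles in $M$ steps, so $|X_{n,i}-X_{n+k,i}|\le2kb_{n-1,i}$. The inner products therefore add up to at most $2kA$. ∎

The next lemma pays for the changes of sign. Since the gains grow slowly, changes of sign at large gains are rare. Most of the motion then takes place in long monotone runs, and strong convexity makes these runs profitable.

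**Lemma 3.** *Under* (3),

$$Q\le2D+36|\delta|^2+4ME,\qquad |b_N|^2\le f_0-f(\theta)+6|\delta|^2+ME.$$

**Proof.** Put $u=2^{1/M}$ and $v=B/M$. By (2),

$$|b_N|^2-|\delta|^2=(u^2-1)B-\tfrac34u^2U.$$

As $u^2-1\le3/(2M)$, this gives

$$U+|b_N|^2\le2v+2|\delta|^2. \tag{7}$$

Let $m=M/16$, and fix $i$ and $n\le N-m-1$. If $s_{n,i}=\dots=s_{n+m,i}$, then

$$mb_{n,i}\le|X_{n+1+m,i}-X_{n+1,i}|.$$

Otherwise let $j\in[n,n+m-1]$ be the first index with $s_{j+1,i}\ne s_{j,i}$. Then $b_{n,i}\le b_{j,i}$, and each pair $(j,i)$ arises from at most $m$ values of $n$. By (1) and Lemma 2,

$$\sum_{n=0}^{N-m-1}|b_n|^2\le mU+\frac1{m^2}\sum_{n=1}^{N-m}|X_{n+m}-X_n|^2\le mU+\frac{4\kappa Q}m.$$

Since $|b_n|^2\le2|b_{n-m}|^2$, the full sum $B$ is at most three times the left side. Hence $v\le3U/16+192\kappa Q/M^2$. With (3) and (7) this yields

$$v\le\tfrac35|\delta|^2+Q/32. \tag{8}$$

By the Cauchy–Schwarz inequality, $4J\le8\sqrt{BE}\le8v+2ME$. Therefore

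$$Q\le D+16v+8|\delta|^2+2ME\le D+\tfrac12Q+18|\delta|^2+2ME,$$

which is the first assertion. From (7) and (8) we get $|b_N|^2\le Q/16+\frac{16}5|\delta|^2$. The second assertion follows, because $D\le f_0-f(\theta)$. ∎

**Lemma 4.** *Let $o_i=\max_{1\le n\le N}G_{n,i}-\min_{1\le n\le N}G_{n,i}$. Then $|o|\le2H\sqrt Q$.*

**Proof.** This is a dyadic chaining argument. Write $M=2^p$, and for $0\le j\le p$ define $e_{j,i}\ge0$ by

$$e_{j,i}^2=2^{-j}\sum_{n=1}^{N-2^j}(G_{n+2^j,i}-G_{n,i})^2.$$

By (6) and Lemma 2, $|e_j|\le2\sqrt Q$.

Cut $\{1,\dots,N\}$ into $\Lambda$ blocks of length $M$, and halve these repeatedly. By the Cauchy–Schwarz inequality, the mean of $G_{n,i}$ over a block of length $2^{j+1}$ differs from its mean over either half by at most $e_{j,i}/2$. Each $G_{n,i}$ is thus within $\frac12\sum_{j<p}e_{j,i}$ of the mean over its block of length $M$. Any two of the latter means differ by at most

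$$\frac1M\sum_{n=1}^{N-M}|G_{n+M,i}-G_{n,i}|\le\sqrt\Lambda\,e_{p,i}.$$

So $o_i\le\sum_{j<p}e_{j,i}+\sqrt\Lambda\,e_{p,i}$, and the triangle inequality in $\mathbb R^d$ finishes the proof. ∎

**Proof of Theorem 1.** A coordinate with $t_i(N)=0$ would have $b_{N,i}^2=4^\Lambda\delta_i^2$. By (4) and Lemma 3 this is impossible. So every coordinate changes sign, and therefore

$$|G_{0,i}|\le|G_{0,i}-G_{1,i}|+o_i+\max_n|Y_{n,i}|.$$

Since $|G_0-G_1|\le|\delta|$, Lemma 4 gives $|G_0|\le2H\sqrt Q+|\delta|+\sqrt E$. Hence

$$|G_0|^2\le8H^2Q+4|\delta|^2+4E.$$

Inserting the bound for $Q$ from Lemma 3 proves (5). ∎

**Proof of Theorem 2.** We hide one important coordinate among many others that show the same sign until they strike randomly placed walls. Fix any convention for the sign of zero. We may assume $\kappa\ge324$, since the bound is otherwise trivial. Put

$$K=(\kappa-2)/8,\qquad \eta=(K-1)^{-1/2}\le3/\sqrt\kappa.$$

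Let $a_1,\dots,a_d$ be uniform on $[1,2]$ and let $l$ be uniform on $\{1,\dots,d\}$, all independent. For $z\ge0$ put

$$\varphi(x,z)=\frac12\sum_i\Big[(x_i-z)^2+z^2+K(a_i|x_i|-z)_+^2\Big].$$

Let $\varphi_l$ be the same expression without the term $K(a_l|x_l|-z)_+^2$. Let $z(x)$ and $z_l(x)$ be the minimizers of $\varphi$ and $\varphi_l$ over $z\ge0$, and define

$$F(x)=\varphi(x,z(x))-\frac1d\sum_ix_i,\qquad F_l(x)=\varphi_l(x,z_l(x))-\frac1d\sum_ix_i-x_l.$$

The function $\varphi-|x|^2/4$ is jointly convex, so $F-|x|^2/4$ is convex. For fixed $z\ge0$ the gradient of $\varphi$ in $x$ has Lipschitz constant at most $1+4K$. Comparing $\varphi(y,z(y))$ with $\varphi(y,z(x))$ shows that $F$ has a quadratic upper bound with this constant at every $x$. Hence $F$ is differentiable, and its gradient is obtained by holding $z=z(x)$ fixed. The same holds for $F_l$. As $2(1+4K)=\kappa$, the function $f=F_l/(1+4K)$ satisfies (1) with unit weights.

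Call the index $i$ *exposed* at $x$ if $a_i|x_i|>z(x)$. Call it *strongly* exposed if $a_i|x_i|>(1+\eta)z(x)$, and *weakly* exposed if it is exposed but not strongly. We need three facts.

(a) *If $l$ is not exposed at $x$, then $F$ and $F_l$ give the same observation at $x$, and $F_l(x)\ge-5/(2d)$.*

The omitted term and its derivatives vanish for $z\ge a_l|x_l|$. So $l$ is unexposed exactly when $a_l|x_l|\le z_l(x)$, and in that case $z_l(x)=z(x)=z$. All partial derivatives of $F$ and $F_l$ then agree, except the $l$th. That one is negative for both functions, since $x_l\le z$. Moreover

$$F_l(x)\ge\sum_i\Big[\frac{(x_i-z)^2}2-\frac{x_i-z}d\Big]+\frac{dz^2}2-2z\ge-\frac1{2d}-\frac2d.$$

(b) *At any $x$, at most $3\eta d$ indices are strongly exposed.*

At $z=z(x)$ we have $\partial\varphi/\partial z\ge0$. Using $-x_i\le z+(a_i|x_i|-z)_+$, we obtain

$$(K-1)\sum_i(a_i|x_i|-z)_+\le3dz.$$

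If $z=0$, no index is exposed. If $z>0$, each strongly exposed index contributes more than $\eta z$ to the sum, and (b) follows.

(c) *If $l$ is weakly exposed at $x$, then $0<a_l-z_l(x)/|x_l|\le3\eta$.*

Here $z=z(x)>0$, so $\partial\varphi/\partial z=0$ at $z$. It follows that $\partial\varphi_l/\partial z=K(a_l|x_l|-z)\le K\eta z$ at that point. This derivative is nonnegative at $z_l(x)$ and increases at rate at least $2d$. As $d\ge K$, we get $z-z_l(x)\le\eta z/2$. Hence

$$a_l|x_l|>z_l(x)\ge\frac{1-\eta/2}{1+\eta}\,a_l|x_l|\ge(a_l-3\eta)|x_l|.$$

Now count $y$ as the $(n+1)$st point chosen. Run the procedure on $F_l$ and on $F$ with the same internal randomization. By (a), the two runs choose the same points up to and including the first one at which $l$ is exposed.

The run on $F$ is independent of $l$. By (b), the probability that $l$ is strongly exposed at one of its points is at most $3\eta(n+1)$. Given $l$, the run on $F_l$ and the function $z_l$ are independent of $a_l$. By (c), the probability that $l$ is weakly exposed at one of the points of that run is also at most $3\eta(n+1)$.

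Outside an event of probability at most $6\eta(n+1)$, we therefore have $F_l(y)\ge-5/(2d)$. On the other hand $F_l(0)=0$, and $F_l\le-1/2$ at the $l$th unit vector. The asserted bound thus holds on average over $a$ and $l$, and hence for some fixed choice of them. ∎

## 3. Applications

*Finding a minimum.* From now on the weights are unknown but lie in a known interval $[w_-,w_+]$, and $\omega=w_+/w_-$. Let $M$ be the least power of 2 satisfying (3), and put

$$\Lambda=\lceil\log_2(1024\,\kappa d\omega)\rceil.$$

Given a bound $W$ for the present value of $f-f(\theta)$, a *phase* consists of $\lceil64\kappa\Lambda^2\rceil$ stages. Each stage starts where the previous one ended, with its counters reset and with $\delta_i^2=2W/(4^\Lambda w_-)$. After each phase, $W$ is halved.

**Theorem 3.** *Let $f$ satisfy* (1), *let $f(X_0)-f(\theta)\le W_0$, and let $0<\epsilon<1$. Suppose that every error satisfies*

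$$\|Y\|_*^2\le\zeta^2:=\frac{\epsilon W_0}{768\,\kappa\Lambda^3M^2}. \tag{9}$$

*Then $\lceil\log_2(1/\epsilon)\rceil$ phases, starting with $W=W_0$, lead to a point $X$ with $f(X)-f(\theta)\le\epsilon W_0$. The number $n_0$ of observations satisfies*

$$n_0\le C\kappa^{3/2}\Lambda^3\log(2/\epsilon).$$

**Proof.** Consider a phase with bound $W\ge\epsilon W_0$. Put $q=1/(32\kappa\Lambda^2)$ and $\nu=19\|\delta\|^2+3MN\zeta^2$. Since $\|\delta\|^2\le2Wd\omega\,4^{-\Lambda}$ and $\Lambda\ge10$,

$$\frac{19\|\delta\|^2}q\le\frac{1216}{1024}\,\Lambda^22^{-\Lambda}W\le\frac W8.$$

By (9), also $3MN\zeta^2/q\le W/8$. So $\nu\le qW/4$.

Suppose that a stage begins with $f-f(\theta)=\gamma\le W$. The left side of (4) is at least $2W$, and its right side is at most $W+\nu$, so (4) holds. Also $H\le2\Lambda$. By (5) and (6), the stage ends with

$$f-f(\theta)\le(1-q)\gamma+\nu\le W.$$

By induction this applies to every stage of the phase. At the end of the phase the error is at most $e^{-2}W+W/4\le W/2$. Finally, each stage uses $\Lambda M\le200\Lambda\sqrt\kappa$ observations. ∎

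The published bounds closest to Theorem 3 involve a power of $d$. Karimi, Nutini and Schmidt ([3], Appendix C) analyze a sign method whose step lengths use the magnitude of the gradient and known coordinate constants. Bernstein et al. [1] analyze sign steps with a common gain. Expressed in terms of (1), such analyses lose a factor of order $d$.

Kunstner et al. [6] adapt to unknown weights, using full gradients and function values. They obtain the contraction factor $1-1/(\sqrt{2d}\,\kappa)$ per accepted step. Theorem 3 improves on this bound when $d$ exceeds $\kappa$ by more than logarithmic factors, although it uses only signs. The scale-invariant online methods of [4] also dispense with the weights, but they use magnitudes. The multidimensional form of Kesten's procedure in [2] uses magnitudes and a single counter, and its theory is asymptotic.

**Example.** The exponent $3/2$ is exact for this procedure. Let $d=2$ and

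$$f=\tfrac14(p^2+q^2/\kappa),\qquad p=\sqrt2\,x_1-x_2,\qquad q=\sqrt2\,x_1+x_2,$$

so that (1) holds with $w=(2,1)$. Start at $p=0$, $q=\kappa$, with exact observations and $W_0=\kappa/4$. Then $\delta_1=\delta_2\le1/M$ in every stage.

The ratio of $\sqrt2\,b_{n,1}$ to $b_{n,2}$ is always an odd power of $\sqrt2$. Let $\gamma_n$ be the larger of these two numbers, call its coordinate leading, and let $\gamma$ be the largest value of $\gamma_n$ so far. Each step changes $p$ by at least $0.29\gamma_n$, in the direction set by the leading coordinate. As long as $|q|\le2\kappa$, both coordinates move $p$ towards 0 whenever $|p|>2$. Hence $|p|\le2+2\gamma$.

While the leading coordinate keeps its sign within a stage, it remains leading and $p$ is monotone. During such a run $\gamma_n$ increases by at most $(4+4\gamma)/(0.29M)$. Each run begins with $\gamma_n\le\max(\sqrt2/M,\ 0.72\gamma)$. Thus

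$$\gamma\le0.72\gamma+\sqrt2/M+14(1+\gamma)/M.$$

As $M\ge128$, this gives $\gamma\le100/M$, so $q$ changes by at most $200/M$ per step. During the first $\kappa M/400\ge\kappa^{3/2}/4$ steps, $q$ stays in $[\kappa/2,3\kappa/2]$, and $f$ is at least a quarter of its initial value.

*Noisy signs.* Suppose that a reading at $x$ gives the signs of $\partial_if(x)+Z_i$. Assume that there are positive numbers $\sigma_i$ such that, conditionally on the past,

$$P\{Z_i\ge t\sigma_i\}\le\frac12-\frac t4,\qquad P\{Z_i\le-t\sigma_i\}\le\frac12-\frac t4\qquad(0<t\le1). \tag{10}$$

The components of $Z$ may be dependent and need not have means. Only a bound $\bar\sigma\ge\|\sigma\|_*$ is known.

**Corollary.** *Let $f,W_0,\epsilon,n_0$ be as in Theorem 3, let* (10) *hold, and let $0<\alpha<1/2$. With probability at least $1-\alpha$, a point with $f-f(\theta)\le\epsilon W_0$ is found from at most*

$$Cn_0\Big(1+\frac{\kappa^2\Lambda^3\bar\sigma^2}{\epsilon W_0}\Big)\log\frac{dn_0}\alpha$$

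*readings.*

**Proof.** Put $t=\min(1,\zeta/\bar\sigma)$. Use as an observation the coordinatewise majority of $k=\lceil8t^{-2}\log(dn_0/\alpha)\rceil$ readings. If $|\partial_if(x)|\ge t\sigma_i$, the Azuma–Hoeffding inequality bounds the probability of a wrong majority by $e^{-kt^2/8}\le\alpha/(dn_0)$. With probability at least $1-\alpha$ this never happens. Taking $Y_i=-\partial_if(x)$ for each remaining wrong sign, and $Y_i=0$ otherwise, then gives (9). ∎

## 4. Fields that are not gradients

In the Robbins–Monro problem the field need not have a potential, and Lemma 1 is not available. We assume only that $g:\mathbb R^d\to\mathbb R^d$ satisfies

$$\langle g(x)-g(y),x-y\rangle\ge\frac{\|x-y\|^2}\kappa,\qquad \|g(x)-g(y)\|_*\le\|x-y\|. \tag{11}$$

Such a field has a unique root $\theta$. Observations now refer to the components of $g$ and are exact.

**Theorem 4.** *Let $g$ satisfy* (11) *with weights in $[w_-,w_+]$, let $\|X_0-\theta\|\le r$, and let $0<\epsilon<1$. There is a deterministic procedure, using only $\kappa,d,w_-,w_+$ and $r$, which finds a point $X$ with $\|X-\theta\|\le\epsilon r$ from at most*

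$$(2\kappa)^{C\kappa^2}\log(2d\omega)\log(2/\epsilon)$$

*observations. Each coordinate uses only its own signs.*

It suffices to halve $r$, and we translate so that $X_0=0$. Fix an integer $J\ge1$, and put $m=2^J$ and $n=m^2$. A *round* with positive radii $R=(R_1,\dots,R_d)$ starts at 0 and has the constant gains $b=2R/m$. For $0\le t<n$, the coordinate $X_{t+1,i}$ is the point of $[-R_i,R_i]$ nearest to $X_{t,i}-b_is_{t,i}$.

For $m\le t\le n$, call the coordinate $i$ *stuck* at time $t$ if $s_{t-m,i}=\dots=s_{t,i}$. In that case $X_{t,i}=-s_{t,i}R_i$. Let $e_t$ be the vector $G_t=g(X_t)$ with its stuck coordinates replaced by 0. The symbol $\operatorname{av}$ denotes the average over $m\le t\le n$. In the analysis we again rescale so that all weights are 1.

**Lemma 5.** *With $\lambda=1+1/(72\kappa^2)$,*

$$\operatorname{av}|e_t|^2\le C\kappa^2\lambda^{-J}\big(|R|^2+|\theta|^2\big).$$

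**Proof.** We show that the mean velocity decreases by a definite factor from one dyadic time scale to the next. The argument resembles the hole-filling method of elliptic regularity theory.

Put $X_t=X_0$ for $t<0$ and $X_t=X_n$ for $t>n$; sums over $t$ run over all integers. For $k=2^j$ let

$$a_j=k^{-2}\sum_t|X_{t+k}-X_t|^2,\qquad o^j_{t,i}=\max_{0\le h\le k}|G_{t,i}-G_{t-h,i}|,\qquad \Omega_j^2=k^{-2}\sum_t|o^j_t|^2.$$

By (11), $\Omega_0^2\le a_0$. For $j\ge1$,

$$o^j_{t,i}\le|G_{t,i}-G_{t-k/2,i}|+\max\big(o^{j-1}_{t,i},\,o^{j-1}_{t-k/2,i}\big).$$

This gives $\Omega_j\le\frac12\sqrt{a_{j-1}}+\Omega_{j-1}/\sqrt2$, and hence $\Omega_j^2\le\frac34(a_{j-1}+\Omega_{j-1}^2)$. Multiplying by $\lambda^j$ and summing, we find

$$\sum_{j=0}^J\lambda^j\Omega_j^2\le9S,\qquad\text{where } S=\sum_{j=0}^J\lambda^ja_j. \tag{12}$$

Fix $j\le J$ and put $V_t=2X_t-X_{t-k}-X_{t+k}$. By the parallelogram law,

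$$\sum_t|V_t|^2=4k^2(a_j-a_{j+1}). \tag{13}$$

By (11) and summation by parts,

$$\frac{k^2a_j}\kappa\le\sum_t\langle G_{t+k}-G_t,X_{t+k}-X_t\rangle=\sum_t\langle G_t,V_t\rangle. \tag{14}$$

Outside $[k,n]$ there are at most $3k$ values of $t$ with $V_t\ne0$. For them $|G_t|\le|R|+|\theta|$ and $|V_t|\le2k|b|$. They contribute at most $k^2c$ to (14), where $c=6|b|(|R|+|\theta|)$.

Now let $k\le t\le n$. Suppose that $s_{t-k,i}=\dots=s_{t,i}$, say with the value $+1$. Then either $X_{t,i}=X_{t-k,i}-kb_i$ or $X_{t,i}=-R_i$. In both cases $V_{t,i}\le0$, so $G_{t,i}V_{t,i}\le0$. If instead these signs are not all equal, then $|G_{t,i}|\le o^j_{t,i}$. From (13), (14) and the Cauchy–Schwarz inequality,

$$a_j/\kappa\le c+2\Omega_j\sqrt{a_j-a_{j+1}}.$$

Multiply by $\lambda^j$ and sum over $j\le J$. Using (12) and $\sum_{j\le J}\lambda^j(a_j-a_{j+1})\le a_0+(\lambda-1)S$, we get

$$\frac S\kappa\le(J+1)\lambda^Jc+6\sqrt{S\big(a_0+(\lambda-1)S\big)}\le(J+1)\lambda^Jc+18\kappa a_0+\frac{3S}{4\kappa}.$$

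Since $|e_t|\le|o^J_t|$, it follows that

$$\sum_{t=m}^n|e_t|^2\le9m^2\lambda^{-J}S\le C\kappa^2\lambda^{-J}m^2a_0+C\kappa(J+1)m^2c.$$

Here $m^2a_0\le4n|R|^2$ and $m^2c=12n2^{-J}|R|(|R|+|\theta|)$. Also $(J+1)2^{-J}\le2\lambda^{-J}$, and the average is over at least $n/2$ values of $t$. ∎

**Proof of Theorem 4.** Put

$$\beta=\frac1{32\kappa^2},\qquad \xi=\frac{\beta^2}{41\kappa^2},\qquad T=\Big\lceil\frac{1+\log(d\omega)}\beta\Big\rceil.$$

By Lemma 5 we can choose $J\le C\kappa^2\log(2\kappa)$ so that $\operatorname{av}|e_t|^2\le\xi(|R|^2+r^2)$ in every round.

Perform $T$ rounds. In the original coordinates the first radii are all $r/\sqrt{dw_+}$. After rescaling they satisfy $r^2/(d\omega)\le R_i^2\le r^2/d$. At the end of each round, let $\pi_i$ be the fraction of times $t\in[m,n]$ at which $i$ was stuck, and replace

$$R_i^2\quad\text{by}\quad R_i^2\exp(\pi_i-\beta). \tag{15}$$

Thus the absence of changes of sign again lengthens the steps. The output is the average of the points $X_t$, $m\le t\le n$, over all rounds.

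For a stuck coordinate, $G_{t,i}(X_{t,i}-\theta_i)\le|G_{t,i}|\,(|\theta_i|-R_i)_+$. Insert this in the inequality $|X_t-\theta|^2\le\kappa\langle G_t,X_t-\theta\rangle$, and use $|G_t|\le|X_t-\theta|$. The result is

$$|X_t-\theta|\le\kappa|e_t|+\kappa\Big(\sum_{i\text{ stuck},\ |\theta_i|>R_i}\theta_i^2\Big)^{1/2}.$$

With $P=\sum_{|\theta_i|>R_i}\pi_i\theta_i^2\le r^2$, we obtain

$$\operatorname{av}|X_t-\theta|^2\le2\kappa^2\big[\xi(|R|^2+r^2)+P\big]. \tag{16}$$

We first bound the radii. By (16),

$$\sum_i\pi_iR_i^2\le\operatorname{av}|X_t|^2\le4\kappa^2\xi|R|^2+10\kappa^2r^2.$$

Since $\exp(\pi_i)\le1+2\pi_i$ and $8\kappa^2\xi\le\beta/2$, the new radii $R'$ satisfy

$$|R'|^2\le\exp(-\beta)\big[(1+\beta/2)|R|^2+20\kappa^2r^2\big].$$

By induction, $|R|^2\le40\kappa^2r^2/\beta$ in every round. The term $\xi(|R|^2+r^2)$ in (16) is therefore at most $\beta r^2$.

To bound $P$, consider

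$$\Psi=\sum_{\theta_i\ne0}\theta_i^2\Big(1+\log\frac{\theta_i^2}{R_i^2}\Big)_+.$$

Initially $\Psi\le r^2(1+\log(d\omega))$. Under (15), a term with $|\theta_i|>R_i$ changes by exactly $(\beta-\pi_i)\theta_i^2$. Any other term increases by at most $\beta\theta_i^2$. So a round changes $\Psi$ by at most $\beta r^2-P$. As $\Psi\ge0$, the mean of $P$ over the $T$ rounds is at most $2\beta r^2$.

By (16) and convexity, the squared distance of the output from $\theta$ is at most $6\kappa^2\beta r^2\le r^2/4$. This has taken $T(4^J+1)$ observations. Repeating the construction $\lceil\log_2(1/\epsilon)\rceil$ times proves the theorem. ∎

**Remark.** With exact observations, Theorems 3 and 4 apply unchanged to any field whose components have the same signs as those of $\nabla f$ or $g$. Each response may be distorted by its own unknown positive factor, which may vary with the point and with time.

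Two questions remain open. For complete minimization, Theorem 2 and the classical bounds of [7] force order $\sqrt\kappa$ observations, while Theorem 3 uses order $\kappa^{3/2}$ up to logarithms. For fields that are not gradients, we do not know whether the factor $(2\kappa)^{C\kappa^2}$ can be replaced by a power of $\kappa$.
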